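# The Label Complexity of Covering the Weakest Classes under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

After a distribution shift, calibrating prediction sets for all $K$ classes to tolerance $\varepsilon$ takes $\Theta(K\varepsilon^{-2}\log K)$ target labels (Han et al., 2026). We ask how far this budget can fall when the auditor tunes one shared threshold and protects only the mean coverage of the $k$ weakest classes. We determine the optimal tolerance up to constants, jointly in the number of labels, the tail size $1\le k\le K/2$, and the range of class frequencies. If every class has probability at least $1/(2K)$, the label complexity is

$$\Theta\!\left(\frac{K}{\varepsilon^{2}}\cdot\frac{\log^2(K/k)}{\log K}\right).$$

The original order therefore remains necessary for $k=K^{0.99}$, even if the auditor chooses adaptively which inputs to label. It can be improved exactly when $k=K^{1-o(1)}$. If class probabilities are also at most $B/K$, protecting the weakest tenth costs $K^{1-\Theta(\varepsilon/\sqrt B)}$ labels for fixed $B$ and $\varepsilon$. The matching audit is valid under every target law, including laws that violate the frequency bounds, although it may never see most of the classes.

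## 1 Introduction

A prediction set can contain the true label 90% of the time and still miss some classes almost always. Separate thresholds for each class repair this on the calibration distribution, but the repair need not survive a shift.

Han et al. (2026) quantify the cost of restoring it. They show that source labels and unlabeled target inputs cannot identify the target thresholds. They also show that recovering all the thresholds takes $\Theta(K\varepsilon^{-2}\log K)$ labels, from a stratified audit or from a roughly balanced stream. They attribute the factor $K$ to the number of unknown score laws and the factor $\log K$ to simultaneous success.

Their experiments suggest two ways to ask for less. Source thresholds are often still useful after the shift, so one might keep them and tune a single common correction. The experiments also grade methods by $\mathrm{CVaR}_{10}$, the mean coverage of the weakest tenth of the classes, which their theory does not treat. With both relaxations, there is one number to learn and one inequality to certify.

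**Central question.** How many target labels are needed to tune one threshold so that the $k$ weakest classes are covered on average, with little overcoverage?

The first relaxation alone saves nothing. The second saves only a constant factor until $k$ is nearly linear in $K$. Beyond that point the auditor can learn how weak the weakest classes are without learning which classes they are. The size of the saving then depends on the most frequent classes as well as the rarest.

Our contributions are:

- We prove a lower bound for every tail size $k\le K/2$, every budget, and a full range of frequency bounds. It allows adaptive label queries. At $k=1$ it gives the mixed-stream rate of Han et al. for an easier task and a stronger auditor.
- We give an audit that matches this bound up to constants in the tolerance, using only a mixed stream.
- We show that distribution-free validity adds nothing to the rate. The audit needs frequency bounds only for accuracy, even when it has far fewer labels than classes.

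## 2 Related work

**Coverage with many classes.** Mondrian calibration and its PAC version use a separate sample for each class (Vovk, 2012). Clustering similar classes gives approximate classwise coverage from less data (Ding et al., 2023). Bhattacharyya et al. (2026) guarantee average coverage across classes, and their threshold is infinite once unseen classes carry more than the permitted miscoverage weight. Han and Qu (2026) document the downward bias of empirical worst-class coverage and compare it with a matched reference. Tuning one parameter of a nested family follows Bates et al. (2021). Our constraint differs from theirs because it is not the expectation of a per-example loss.

**Tail performance across groups.** Monteiro Paes et al. (2023) test a CVaR measure of group disparity with order $\sqrt K$ samples. Their null hypothesis is that all groups perform exactly equally. Calibration must instead distinguish nearby tail values for arbitrary coverage profiles.

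Tian et al. (2017) and Vinayak et al. (2019) estimate a population of $K$ coin biases from $t$ tosses each. The Wasserstein error is of order $1/t$ for $t\lesssim\log K$, and $1/\sqrt{t\log K}$ for larger $t$ up to a small power of $K$. This already gives a logarithmic gain for evaluating a fixed tail fraction with equal counts. Converting it to a tail of size $k$ loses a factor $K/k$. In our setting the correct factor is $\log(K/k)$.

**Polynomial methods.** Polynomial estimators and nearly indistinguishable priors are standard for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011). A squared logarithm divided by a logarithm also appears in support-size estimation (Wu and Yang, 2019) and Gaussian sparsity testing (Carpentier and Verzelen, 2019). We take the idea of factoring a difference through square roots from Jiao et al. (2018). Complex-analytic lower bounds for mixtures appear in Polyanskiy and Wu (2019). What we add is the sharp joint dependence on tail size and imbalance, together with validity for arbitrary class frequencies.

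**Related-work matrix.**

| Work | Observed data | Goal | Scope of the rate |
|---|---|---|---|
| Han et al. (2026) | Stratified audit or stream | All $K$ thresholds | Every class; nonadaptive labels |
| Bhattacharyya et al. (2026) | Stream | Average class coverage | Coverage guarantee |
| Monteiro Paes et al. (2023) | Group samples | Test exact parity | Fixed tail fraction, or maximum gap |
| Vinayak et al. (2019) | Equal counts | Distribution of biases | Wasserstein error |
| This work | Stream or adaptive queries | Calibrate the $k$ weakest classes | Joint in $k$, budget and imbalance |

## 3 Problem and information model

Fix a score $s(x,c)$ on classes $c\in\{1,\dots,K\}$, and put

$$C_\lambda(x)=\{c:s(x,c)\le\lambda\},\qquad \lambda\in\mathbb R\cup\{+\infty\}.$$

The score may contain any class-specific adjustment learned from the source. For example, passing a raw score through its source class CDF makes $C_\lambda$ the source Mondrian rule at level $\lambda$.

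Under the target law $P_T$, write $\pi_c=P_T(Y=c)>0$ and $F_c(\lambda)=P_T\{s(X,c)\le\lambda\mid Y=c\}$. Let $T(\lambda)$ be the mean of the $k$ smallest values among $F_1(\lambda),\dots,F_K(\lambda)$. It is worst-class coverage for $k=1$ and $\mathrm{CVaR}_{10}$ for $k=\lceil K/10\rceil$. We use the representation of Rockafellar and Uryasev (2000),

$$T(\lambda)=\max_{t\in\mathbb R}\Big\{t-\frac1k\sum_c\big(t-F_c(\lambda)\big)_+\Big\},\tag{1}$$

whose maximum is attained at the $k$th smallest coverage.

**Validity and usefulness.** For an output $\hat\lambda$, define

$$\mathcal V=\{T(\hat\lambda)\ge1-\alpha\},\qquad \mathcal E_\varepsilon=\{T(\hat\lambda)\le1-\alpha+\varepsilon\}.$$

On $\mathcal V$, fewer than $k$ classes are undercovered. Han et al. seek thresholds with $0\le F_c(\hat q_c)-(1-\alpha)\le\varepsilon$ for every $c$. Taking $\hat\lambda=\max_c\hat q_c$ then solves our problem with $k=1$, so lower bounds for that case apply to theirs.

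**Two information regimes.** A *stream audit* sees $N$ independent pairs from $P_T$. A *query audit* chooses $N$ inputs adaptively and receives an independent draw from $P_T(Y\mid X=x)$ at each. Both may randomize, and both know the source law and the target feature law. A query audit can simulate a stream audit.

**Class frequencies.** Throughout,

$$1\le k\le K/2,\qquad 0<\pi_-\le\frac1{2K},\qquad \frac2K\le\pi_+\le1,\qquad L=\log K.$$

Let $\mathcal M$ be the set of target laws with continuous $F_c$ and $\pi_-\le\pi_c\le\pi_+$ for every class. The rate in our results is

$$\rho_N=\min\left\{1,\ \frac{\log(K/k)}{\log K}\sqrt{\frac{\pi_+}{\pi_-}}\;\operatorname{arsinh}\sqrt{\frac{\log K}{N\pi_+}}\right\}.$$

## 4 What a small audit can identify

**Proposition 1 (Cost of a bounded audit).** *Fix $\alpha\in(0,1)$. There is $c_\alpha>0$ such that the following holds for all sufficiently large $K$ and all $k,\pi_-,\pi_+$ and $N\ge1$. There are a score and a target feature law for which, whatever the source law, every query audit with $N$ labels has*

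$$P\{\mathcal V\cap\mathcal E_{c_\alpha\rho_N}\}<3/4$$

*under some law in $\mathcal M$ with that feature law.*

**Proof idea.** We compare two random target laws. Under one, order $k$ classes have a coverage deficit of order $\rho_N$. Under the other, the total deficit is much smaller. Both also contain overcovered classes, which do not affect $T$ and are arranged to hide the deficit. The larger $K/k$ is, the more such classes are available for each deficient one. An extrapolation formula turns this ratio into a hidden deficit proportional to $\log(K/k)$. Appendix A.1 gives the proof.

**What the result does and does not say.** The bound holds with one unknown threshold and with free choice of inputs. It does not cover an oracle that supplies examples of a requested class.

## 5 Target auditing and label complexity

Empirical class coverages are too noisy to substitute in (1), and many may be undefined. The audit replaces each term of (1) by a polynomial in the expected numbers of covered and missed examples. That polynomial has an unbiased estimate whether or not the class appears.

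**Algorithm 1: Lower-tail target audit.** Appendices A.2 and A.3 specify the parameters.

1. Split the stream into three batches.
2. If $k<K^{0.9}$, return the first threshold at which the empirical tail mean reaches $1-\alpha$ plus a uniform confidence margin.
3. Otherwise, screen the class counts in the first batch. Return $+\infty$ if they are incompatible with the frequency bounds.
4. Form a list of candidate thresholds from the second batch.
5. Bisect the list, using the polynomial estimate of $T$ from the third batch. Return $+\infty$ if no candidate is accepted.

> **Theorem 2 (Target-label cost of lower-tail coverage).** Fix $\alpha,\delta\in(0,1)$. There is an absolute constant $C$ such that the following holds for $K\ge K_0(\alpha,\delta)$ and all $k,\pi_-,\pi_+,N$.
>
> **(a)** Under every target law with all classes present, Algorithm 1 has $P\{\mathcal V\}\ge1-\delta$.
>
> **(b)** Under every law in $\mathcal M$, it has $P\{\mathcal V\cap\mathcal E_{C\rho_N}\}\ge1-\delta$.
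>
> **(c)** Let $N^\star(\varepsilon)$ be the least budget for which, for every score, some audit achieves $\mathcal V\cap\mathcal E_\varepsilon$ with probability at least $3/4$ throughout $\mathcal M$. For $0<\varepsilon\le c_\alpha$, and for both stream and query audits,
>
> $$\frac{\log K}{\pi_+\sinh^2(u/c_\alpha)}\le N^\star(\varepsilon)\le\left\lceil\frac{\log K}{\pi_+\sinh^2(u/C)}\right\rceil,\qquad u=\frac{\varepsilon\log K}{\log(K/k)}\sqrt{\frac{\pi_-}{\pi_+}}.$$

Since $\sinh u\asymp u$ for bounded $u$ and $\log\sinh u\asymp u$ for large $u$, part (c) has the following special cases.

**Corollary 3 (Three regimes).** *Let $\varepsilon\le c_\alpha$ and let $K$ be large.*

1. *If $\pi_+=1$, or if $\varepsilon\le\log(K/k)/\log K$, then*
$$N^\star(\varepsilon)=\Theta\!\left(\frac{\log^2(K/k)}{\pi_-\,\varepsilon^2\log K}\right).$$
2. *If $k\le K^{1-a}$ for a fixed $a>0$, then $N^\star(\varepsilon)=\Theta_a(\pi_-^{-1}\varepsilon^{-2}\log K)$ for every $\pi_+$.*
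3. *If $k=\lceil K/10\rceil$, $\pi_-=1/(2K)$ and $\pi_+=B/K$, with $B\ge2$ and $\varepsilon$ fixed, then $N^\star(\varepsilon)=K^{1-\Theta(\varepsilon/\sqrt B)}$.*

For $\pi_-=1/(2K)$, the first formula runs from $K\varepsilon^{-2}\log K$ for the worst class to $K\varepsilon^{-2}/\log K$ for the weakest tenth. Between these ends, a fraction $\phi$ of the original budget protects a tail of size $K^{1-\Theta(\sqrt\phi)}$. In the third regime the audit sees a vanishing fraction of the classes, and part (a) still applies.

**Why the bounds match.** Both proofs work with the square roots of Poisson means. In this coordinate, the probability of any event is an entire function whose growth does not depend on the mean. Likewise, the variance of an unbiased polynomial estimate is governed by a complex perturbation of size $O(1)$, whatever the mean.

With no upper frequency bound, pooling $K$ classes resolves distances of order $1/\sqrt L$ in this coordinate. Isolating a fraction $k/K$ of the classes costs a further factor $\log(K/k)$. A coverage change of $\varepsilon$ moves the rarest class by about $\varepsilon\sqrt{N\pi_-}$. Equating these distances gives the first formula of Corollary 3. An upper frequency bound confines the coordinate to an interval of length about $\sqrt{N\pi_+}$, and polynomial growth off that interval produces the inverse hyperbolic sine.

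## 6 Discussion and limitations

A lower-tail guarantee does not name the undercovered classes, so it cannot replace a classwise guarantee when each class is critical. Our usefulness criterion is overcoverage within a nested family, and we claim no lower bound on expected set size. The audit takes $\pi_-$ and $\pi_+$ as inputs. Wrong values can make it conservative, but they do not affect validity.

The constants are far from optimized, and we report no experiments. The theorem settles orders of growth and does not show that Algorithm 1 is practical at current class counts.

## 7 Conclusion

The $K\varepsilon^{-2}\log K$ cost of a target audit survives a reduction to one threshold, adaptive choice of inputs, and averaging over $K^{0.99}$ weak classes. It falls once the tail contains $K^{1-o(1)}$ classes. Theorem 2 gives the saving as a function of tail size and imbalance, and attains it with distribution-free validity.

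## Appendix A. Proofs

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Concavity gives $\operatorname{arsinh}(ty)\le t\operatorname{arsinh}y$ for $t\ge1$ and $y\ge0$. Equivalently, $R\operatorname{arsinh}(y/R)$ is nondecreasing in $R$. Parameters introduced in A.1 are local to that subsection.

### A.1 Proof of the lower-bound proposition

**Lemma 4 (Extrapolation).** *For an integer $r\ge1$, let $\Xi_0=\{i/27:i=0,\dots,27r\}$ and $\Xi_1=\{l\in\mathbb Z:|l|>9r\}$. There is a real signed measure $\sigma=\delta_{-r}+\sum_{\xi\in\Xi_0\cup\Xi_1}\omega_\xi\delta_\xi$ with*

$$\sum_{\Xi_0}|\omega_\xi|\le e^{65r},\qquad \sum_{\Xi_1}\xi^2|\omega_\xi|\le\frac1{500},$$

*such that, for $y\ge9r$ and every entire $f$ bounded on $|\operatorname{Im}z|\le y$,*

$$\Big|\int f\,d\sigma\Big|\le e^{-\pi y}\sup_{|\operatorname{Im}z|\le y}|f(z)|.$$

*Proof.* Put $q=27r$ and

$$P(z)=\prod_{\xi\in\Xi_0}(z-\xi),\qquad G(z)=\prod_{l>9r}\Big(1-\frac{z^2}{l^2}\Big),\qquad \Psi(z)=\frac{P(-r)G(-r)}{(z+r)P(z)G(z)}.$$

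All poles of $\Psi$ are simple, and its residue at $-r$ is one. Let $\omega_\xi$ be its residue at $\xi$.

On $[0,r]$ we have $0<G(-r)\le G(\xi)\le1$. Hence, for $\xi=i/27$,

$$|\omega_\xi|\le\prod_{\xi'\in\Xi_0\setminus\{\xi\}}\frac{r+\xi'}{|\xi-\xi'|}\le\frac{(2q)^q}{i!\,(q-i)!}.$$

These bounds sum to $(4q)^q/q!\le(4e)^q\le e^{65r}$.

For $|z|\ge9r$,

$$\Big|\frac{P(-r)}{P(z)}\Big|\le\Big(\frac{2r}{|z|-r}\Big)^{q+1}\le\Big(\frac{9r}{4|z|}\Big)^{27r+1},\qquad \prod_{l=1}^{9r}\Big|1-\frac{z^2}{l^2}\Big|\le\frac{(2|z|^2)^{9r}}{(9r)!^2}\le\Big(\frac{4|z|}{9r}\Big)^{18r}.$$

Euler's product for the sine therefore gives

$$|\Psi(z)\sin\pi z|\le\frac{9\pi}8\Big(\frac{9r}{4|z|}\Big)^{9r+1}\le4^{-9r}\Big(\frac{9r}{|z|}\Big)^4.\tag{2}$$

Thus $|\omega_l|\le\pi^{-1}4^{-9r}(9r/|l|)^4$ on $\Xi_1$, and $\sum_{\Xi_1}l^2|\omega_l|\le(2/\pi)4^{-9r}(9r)^3\le1/500$.

Apply the residue theorem to $f\Psi$ on rectangles with horizontal sides at heights $\pm y$ and vertical sides at large half-integers. On the vertical sides $|\sin\pi z|\ge1$, so (2) makes their contribution tend to zero. On the horizontal sides $|\sin\pi z|\ge\sinh\pi y$. Their total contribution is at most $\sup|f|$ times

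$$\frac{4^{-9r}(9r)^4}{\pi\sinh\pi y}\int_{\mathbb R}\frac{dx}{(x^2+y^2)^2}=\frac{4^{-9r}(9r)^4}{2y^3\sinh\pi y}\le e^{-\pi y}.\qquad\square$$

*Parameters.* Set

$$d=\lfloor K/8\rfloor,\quad n=20N,\quad m=n\pi_-,\quad R=\tfrac12\sqrt{n\pi_+}\ge\sqrt m,\quad r=\Big\lceil\frac{\log(K/k)}{100}\Big\rceil,$$

$$h=\min\Big\{\frac{\sqrt m}{10r},\ \frac RL\operatorname{arsinh}\frac{\sqrt{L/8}}R\Big\},\quad \tau=\frac{rh}{\sqrt m},\quad \beta=\min\Big\{\frac{40k}d,\ e^{-65r}\Big\},\quad \kappa=\frac{\beta d}k.$$

Then $\tau\le1/10$ and $\tau\asymp\rho_N$. Also $e^{-65r}\ge e^{-65}(k/K)^{0.65}$. For large $K$ it follows that

$$9r\le L,\qquad \beta d\ge40,\qquad e^{-65}/9\le\kappa\le40.$$

Taking $f=1$ and $y\to\infty$ in Lemma 4 shows that $\sigma$ has total mass zero. Its positive and negative parts $\sigma_\pm$ thus have the same mass, which is at most $e^{65r}$. Complete $\beta\sigma_+$ and $\beta\sigma_-$ to probability measures $\nu_1$ and $\nu_0$ by adding equal atoms at zero. Then $\nu_1-\nu_0=\beta\sigma$, $\nu_1\{-r\}=\beta$ and $\nu_0\{-r\}=0$.

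*Construction.* Draw $\xi_1,\dots,\xi_d$ independently from $\nu_0$ or from $\nu_1$, and put

$$v_j=R\sin(h\xi_j/R),\qquad a_j=(\sqrt m+v_j)^2,\qquad b_j=(\sqrt m-v_j)^2.$$

Let $X$ be uniform on $[0,1]$. Given $X$, choose the label with probability proportional to the following weights.

| Class | Score | Weight if $X\le1/2$ | Weight if $X>1/2$ |
|---|---|---|---|
| $(j,+)$, $j\le d$ | $x$ | $a_j$ | $b_j$ |
| $(j,-)$, $j\le d$ | $1-x$ | $b_j$ | $a_j$ |
| Each of $K-2d$ neutral classes | $x$ | $n/(2K-4d)$ | $n/(2K-4d)$ |

Both columns sum to $\Lambda/2$, where $\Lambda=n+4\sum_j(m+v_j^2)$. So the probability of a class is its total weight divided by $\Lambda$.

Let $p_c=F_c(1/2)$. It equals $1/2$ for a neutral class and

$$\frac12+\frac{\sqrt m\,v_j}{m+v_j^2}$$

for both members of pair $j$. On $[0,1]$ we have $F_c(\lambda)=\lambda+(2p_c-1)\min(\lambda,1-\lambda)$. Consequently

$$T(\lambda)=\lambda-2g\min(\lambda,1-\lambda),\tag{3}$$

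where $g$ is the mean of the $k$ largest deficits $1/2-p_c$. There are at least $k$ neutral classes, so $g\ge0$.

*Membership in $\mathcal M$.* Under either prior,

$$\mathbb Ev_j^2\le h^2\beta(r^2+r^2e^{65r}+1)\le2\tau^2m.$$

Since $m\le n/(2K)$, Markov's inequality gives $\sum_jv_j^2\le n/8$ with probability at least $1-\tau^2\ge0.99$. On this event $n\le\Lambda\le2n$. A paired class has probability $2(m+v_j^2)/\Lambda$, which lies between $\pi_-$ and $2\pi_-+\pi_+/2\le\pi_+$. A neutral class has probability between $1/(2K)$ and $4/(3K)$. The law therefore belongs to $\mathcal M$.

*Separation.* Put $g_0=\kappa\tau/100$. Under $\nu_0$, a point $\xi_j\in[0,r]$ gives $v_j\ge0$ and no positive deficit. A point of $\Xi_1$ gives a deficit of at most $\tau|\xi_j|\le\tau\xi_j^2/10$. Hence

$$\mathbb Eg\le\frac{2d}k\cdot\frac{\beta\tau}{5000}=\frac{g_0}{25},$$

and $g\le g_0$ with probability at least $0.96$.

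Under $\nu_1$, at least $\beta d/2$ pairs have $\xi_j=-r$, except with probability $e^{-\beta d/8}<0.01$. Since $rh/R\le\tau\le1/10$, both classes in such a pair have deficit at least $0.9\tau$. Adding neutral classes if necessary gives $g\ge0.9\tau\min(1,\kappa)\ge2g_0$.

*Reduction.* Let $\varepsilon=\alpha(1-\alpha)g_0/4$, which is at least $c_\alpha\rho_N$ for a suitable $c_\alpha>0$. Let $T_0$ be the function (3) with $g=g_0$. Clip $\hat\lambda$ to $[0,1]$, which leaves coverage unchanged, and declare $\nu_1$ when $T_0(\hat\lambda)>1-\alpha+\varepsilon$.

If $g\le g_0$, then $T_0\le T$, so the test is correct on $\mathcal E_\varepsilon$. If $g\ge2g_0$, then $\mathcal V$ gives $\hat\lambda\ge1-\alpha$ and

$$T_0(\hat\lambda)\ge1-\alpha+2g_0\min(\hat\lambda,1-\hat\lambda).$$

For $\hat\lambda\le1-\alpha/4$, the right side is at least $1-\alpha+2\varepsilon$. For larger $\hat\lambda$, we have $T_0(\hat\lambda)\ge2\hat\lambda-1>1-\alpha/2$. The test is correct in both cases.

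*Information bound.* Give the tester independent Poisson counts whose means are the $2K$ weights in the table. Listed in random order, the labels counted in one column are independent draws from the label law on that half of $[0,1]$. Their number is Poisson with mean at least $10N$, so it is below $N$ with probability at most $(10e^{-9})^N<0.002$. When both columns contain at least $N$ labels, the tester can simulate any query audit exactly.

An audit with success probability at least $3/4$ on all these laws in $\mathcal M$ would thus give a test whose two error probabilities sum to at most

$$\tfrac12+0.05+0.02+4(0.002)<0.6.$$

Now fix an event for the four counts of one pair, and let $f(\xi)$ be its probability when $\xi_j=\xi$. For complex $z$,

$$\sum_{i\ge0}\Big|e^{-z^2}\frac{z^{2i}}{i!}\Big|=e^{2(\operatorname{Im}z)^2},$$

with locally uniform convergence. So $f$ is entire and

$$|f(\xi)|\le\exp\{8R^2\sinh^2(h|\operatorname{Im}\xi|/R)\}.$$

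By the choice of $h$, this is at most $e^L$ on $|\operatorname{Im}\xi|\le L$. Lemma 4 gives $|\int f\,d(\nu_1-\nu_0)|\le e^{(1-\pi)L}\le K^{-2}$.

The pairs are independent, and the neutral counts have the same law under both priors. The two experiments are therefore within total variation $1/K$, and every test has total error at least $1-1/K$. This contradiction proves Proposition 1. $\square$

### A.2 Two polynomial lemmas

For a real polynomial $f(a,b)$, form $\hat f(A,B)$ by replacing each monomial $a^ib^l$ by the product of falling factorials $(A)_i(B)_l$. Let $Z=(Z_1,Z_2)$ have independent standard complex Gaussian coordinates, with $\mathbb E|Z_i|^2=1$. The next identity is a form of the classical Charlier expansion.

**Lemma 5 (Variance in square-root coordinates).** *Let $A,B$ be independent Poisson variables with means $a,b$. Put $a'=a+\sqrt aZ_1$ and $b'=b+\sqrt bZ_2$. Then $\mathbb E\hat f=f(a,b)$ and*

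$$\operatorname{Var}\hat f=\mathbb E|f(a',b')-f(a,b)|^2\le\mathbb E|f(a',b')|^2.$$

*The principal square roots satisfy $|\sqrt{a'}-\sqrt a|\le|Z_1|$ and $|\sqrt{b'}-\sqrt b|\le|Z_2|$.*

*Proof.* We have

$$\mathbb E[(1+s)^A(1+t)^A]=e^{a(s+t+st)}=\mathbb Ee^{sa'+t\overline{a'}}.$$

Comparing coefficients gives $\mathbb E[(A)_i(A)_l]=\mathbb E[(a')^i(\overline{a'})^l]$, and likewise for $B$. By independence and linearity, $\mathbb E\hat f=\mathbb Ef(a',b')=f(a,b)$ and $\mathbb E\hat f^2=\mathbb E|f(a',b')|^2$.

For $a>0$, the last claim follows from $\sqrt{a'}-\sqrt a=\sqrt aZ_1/(\sqrt{a'}+\sqrt a)$ and $\operatorname{Re}\sqrt{a'}\ge0$. It is trivial for $a=0$. $\square$

**Lemma 6 (A polynomial sign function).** *Let $r\ge2$ be an integer, $j$ a positive odd integer, and $R>0$. Put $w=R/j$ and $D=2rj$. There is an odd polynomial $S$, increasing from $-1$ to $1$ on $[-R,R]$, with the following properties.*

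1. *For $0<x\le R$, we have $1-S(x)\le(w/x)^{2r-1}$.*
2. *For real $x$, we have $|S(x)|\le\max\{1,(2|x|/R)^D\}$.*
3. *For real $|x|\le3R/4$, complex $\zeta$, and $\Gamma\ge\exp\{2D\operatorname{arsinh}(|\zeta|/R)\}$,*

$$|S(x+\zeta)|\le\Gamma,\qquad |S(x+\zeta)-S(x)|\le\frac{6\sqrt r\,\Gamma\,(1+|\zeta|/w)^3}{1+x^2/w^2}.$$

*Proof.* We integrate a Jackson-type kernel. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and set

$$\varphi(x)=\Big(\frac{w\,\mathrm{Ch}_j(x/R)}x\Big)^{2r},\qquad S(x)=\frac{\int_0^x\varphi}{\int_0^R\varphi}.$$

Since $j$ is odd, $\varphi$ is an even polynomial of degree $2r(j-1)$, and $|\mathrm{Ch}_j(\sin t)|=|\sin jt|$. So $0\le\varphi(x)\le\min\{1,(w/|x|)^{2r}\}$ on $[-R,R]$.

For $0\le x\le w/\sqrt r$, the angle $j\arcsin(x/R)$ lies in $[x/w,\pi/2]$. Hence $\varphi(x)\ge(1-1/(6r))^{2r}\ge2/3$ there. It follows that

$$0\le S'(x)\le\frac{3\sqrt r}{2w}\min\{1,(w/|x|)^{2r}\}\quad\text{on }[-R,R].$$

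Integration proves property 1.

Bernstein's lemma (DeVore and Lorentz, 1993, Chapter 4) states that a polynomial $P$ of degree at most $D$ satisfies $|P(z)|\le\varrho^D\max_{[-1,1]}|P|$, where $\varrho\ge1$ solves $\varrho+1/\varrho=|z-1|+|z+1|$. For real $|z|\ge1$ we have $\varrho\le2|z|$, which proves property 2.

For property 3, rescale to $R=1$ and put $z=x+\zeta$. The inequality $|t+\zeta|\le t+\operatorname{Re}\zeta+|\zeta|^2/(2t)$ for $t>0$ gives

$$2+4\sinh^2\big(\tfrac12\log\varrho\big)=|z-1|+|z+1|\le2+\frac{|\zeta|^2}{1-x^2}\le2+4|\zeta|^2.$$

Thus $\varrho^D\le\Gamma$. Apply this to $S$, $S'$ and $(z/w)^2S'$, all of degree at most $D$. We obtain $|S(z)|\le\Gamma$ and

$$(1+|z|^2/w^2)\,|S'(z)|\le3\sqrt r\,\Gamma/w.$$

Finally, use $1+x^2/w^2\le2(1+|z|^2/w^2)(1+|\zeta|^2/w^2)$ and integrate along the segment from $x$ to $x+\zeta$. $\square$

### A.3 Proof of the label complexity theorem

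Here "with high probability" means with probability $1-o(1)$ as $K\to\infty$, uniformly in $k,\pi_-,\pi_+,N$ and the target law.

If $C\rho_N\ge\alpha$, returning $+\infty$ proves (a) and (b). We therefore assume $C\rho_N<\alpha$. With $C$ large, this makes $\rho_N$ smaller than any absolute constant needed below. By monotonicity in $\pi_\pm$, we have $\rho_N\gtrsim L^{-1}\operatorname{arsinh}\sqrt{KL/(2N)}$, so $N\ge\sqrt K$.

Give the three batches independent Poisson sizes of mean $n=N/4$. Their total is at most $N$ with high probability, and otherwise the audit returns $+\infty$. We may thus analyze independent Poisson batches. Write

$$\mu_c=n\pi_c,\qquad m=n\pi_-,\qquad M=n\pi_+\ge4m.$$

We use the bounds $P\{\mathrm{Poi}(\mu)\le\mu/2\}\le e^{-\mu/8}$ and $P\{\mathrm{Poi}(\mu)\ge2\mu\}\le e^{-\mu/3}$.

#### Small tails

Let $\tilde T$ be the tail mean of the empirical class CDFs in the first batch. Put $\tilde\lambda(y)=\inf\{\lambda:\tilde T(\lambda)\ge y\}$ and $\Delta=\sqrt{2L/m}$.

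The DKW inequality (Massart, 1990) says that an empirical CDF from $i$ samples has uniform error above $\Delta$ with probability at most $2e^{-2i\Delta^2}$. Given class counts that are all at least $m/2$, we therefore have $\sup|\tilde T-T|\le\Delta$ with probability at least $1-2/K$. On that event, for $0<y\le1$,

$$T(\tilde\lambda(y))\ge y-\Delta,\qquad\text{and}\qquad T(\tilde\lambda(y))\le y+\Delta\ \text{ if $T$ is continuous}.\tag{4}$$

For $k<K^{0.9}$, return $+\infty$ if some count is below $m/2$, and otherwise return $\tilde\lambda(1-\alpha+\Delta)$. This is valid with high probability under every law.

In this range $\rho_N\gtrsim\operatorname{arsinh}\sqrt{L/m}$. Hence $m\ge100L$ and $\Delta\lesssim\rho_N$. On $\mathcal M$, all counts reach $m/2$ with high probability, and (4) bounds the excess by $2\Delta$. This proves (a) and (b) for small tails.

#### Parameters for large tails

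From now on $k\ge K^{0.9}$. Set

$$r=\lceil\log(K/k)\rceil+1,\qquad R=8\sqrt M,\qquad \theta=\operatorname{arsinh}(\sqrt L/R).$$

Let $j$ be the largest odd integer not exceeding $10^{-5}L/(r\theta)$. It is positive because this quantity is $\gtrsim1/\rho_N$. Take $S,w,D$ from Lemma 6, and put $\eta=2w/\sqrt m$. Then

$$\eta\asymp\rho_N,\qquad \frac1j\le\eta\le\frac1{10},\qquad \frac1w\le\sqrt L\,\frac{\sinh\theta}\theta\le\sqrt L\,K^{10^{-5}}.\tag{5}$$

We also have

$$\eta\ge1/L\ \text{ if }m<100L,\qquad \eta\ge1/\sqrt{mL}\ \text{ if }m\ge100L.\tag{6}$$

The first bound uses $R\theta\ge\sqrt m\operatorname{arsinh}\sqrt{L/m}$. The second uses (5) and $\theta\le1/160$.

With $Z$ as in Lemma 5, define

$$\Gamma=\exp\Big\{2D\operatorname{arsinh}\frac{10\sqrt L+|Z|}R\Big\}.$$

Since $D\theta\le2\cdot10^{-5}L$, concavity gives

$$\log\Gamma\le2D\theta\,(10+|Z|/\sqrt L)\le(L+|Z|^2)/1000.\tag{7}$$

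In particular, $\mathbb E\Gamma^4\lesssim K^{0.004}$.

#### Screening the class frequencies

Call a class *regular* if $m/4\le\mu_c\le R^2/4$. Put $U=\max\{R^2/4,100L\}$ and

$$J(\mu)=\Big(\frac{4\mu}{R^2}\Big)^D+\Big[S\big(\tfrac34\sqrt m+\sqrt\mu\big)+S\big(\tfrac34\sqrt m-\sqrt\mu\big)\Big]^2.$$

This expression is even in $\sqrt\mu$, so it is a polynomial in $\mu$. It is nonnegative for $\mu\ge0$ and has three further properties.

- *It is at least one on irregular classes.* For $\mu>R^2/4$, use the first term. For $\mu<m/4$, both arguments of $S$ lie in $[\sqrt m/4,R]$. Since $\sqrt m/4=w/(2\eta)$, Lemma 6(1) makes both values at least $1/2$.
- *It is small on $[m,M]$.* There the two arguments have opposite signs and absolute values in $[\sqrt m/4,R]$. So $J\le16^{-D}+(2\eta)^{4r-2}\le\eta e^{-r}\le k\eta/K$.
- *Its estimate has variance $\lesssim K^{0.004}$ when $\mu\le U$.* After the perturbation in Lemma 5, $\sqrt\mu$ has the form $x+\zeta$ with real $|x|\le R/2$ and $|\zeta|\le10\sqrt L+|Z|$. Lemma 6(3) bounds each value of $S$ by $\Gamma$. The inequality $1+2y\le e^{2\operatorname{arsinh}y}$ bounds the first term by $\Gamma^2$. Thus $|J|\le5\Gamma^2$ at the perturbed point.

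Call the frequencies *admissible* if every $\mu_c\le U$ and, in addition,

- every class is regular, in the case $m\ge100L$;
- $\sum_cJ(\mu_c)\le3k\eta$, in the case $m<100L$.

Every law in $\mathcal M$ has admissible frequencies.

Let $N_c$ be the class counts in the first batch. The screen rejects if some $N_c>U/2$. When $m\ge100L$, it also rejects if some $N_c<m/2$. When $m<100L$, it also rejects if $\sum_c\hat J(N_c)>2k\eta$.

**The screen accepts each law in $\mathcal M$, and rejects each inadmissible law, with high probability.** For the tests on individual counts, this follows from the Poisson tail bounds. For the last test we may assume that every $\mu_c\le U$. Its statistic then has standard deviation $\lesssim K^{0.502}$, whereas $k\eta\ge K^{0.9}/L$ by (6). Chebyshev's inequality applies.

#### Estimating the tail mean

For $t\in[0,1]$, define

$$H_t(a,b)=\frac{1+S(u)S(v)}2,\qquad u=\sqrt{tb}-\sqrt{(1-t)a},\quad v=\sqrt{tb}+\sqrt{(1-t)a}.$$

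Because $S$ is odd, changing the sign of either square root leaves $H_t$ unchanged. Hence $H_t$ is a polynomial in $a$, $b$ and $t$.

For a fixed $\lambda$, let $A_c$ and $B_c$ count the class-$c$ scores in the third batch that are at most $\lambda$ and above $\lambda$. They are independent Poisson variables with means $a_c=\mu_cp_c$ and $b_c=\mu_c(1-p_c)$, where $p_c=F_c(\lambda)$. Set

$$\hat T(\lambda)=\max_{0\le t\le1}\Big\{t-\frac1k\sum_c\int_0^t\hat H_y(A_c,B_c)\,dy\Big\}.$$

**Lemma 7.** *For admissible frequencies and each fixed $\lambda$,*

$$P\{|\hat T(\lambda)-T(\lambda)|>14\eta\}\lesssim K^{-1/4}.$$

*Proof. Bias.* For a regular class, $uv=\mu_c(t-p_c)$ and $|u|\le v\le\sqrt{\mu_c}\le R/2$. Therefore

$$|u|/w\ge|t-p_c|/\eta.\tag{8}$$

Also $0\le H_t\le1$. For $t\ne p_c$, Lemma 6(1) gives

$$|H_t-\mathbf 1\{t>p_c\}|\le1-S(|u|)\le(\eta/|t-p_c|)^{2r-1}.$$

Write $\Phi_c(t)=\int_0^tH_y(a_c,b_c)\,dy$. Since $\int_{2\eta}^\infty(\eta/y)^{2r-1}dy\le2\eta4^{-r}\le2k\eta/K$, we get

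$$(t-p_c-2\eta)_+-\frac{2k\eta}K\le\Phi_c(t)\le(t-p_c+2\eta)_++\frac{2k\eta}K.$$

For an irregular class, Lemma 6(2) gives $|H_t|\le J(\mu_c)$. The same inequalities then hold with $3J(\mu_c)$ in place of $2k\eta/K$. By admissibility, these error terms sum to at most $11k\eta$ over all classes.

Let $\bar T=\max_{t\in[0,1]}\{t-k^{-1}\sum_c\Phi_c(t)\}$. Equation (1) gives $\bar T\le T+13\eta$. Evaluating at the $k$th smallest coverage minus $2\eta$ gives $\bar T\ge T-13\eta$. If that point is negative, then $T\le2\eta$ and we use $t=0$ instead.

*Variance.* Let $\sigma_c(t)$ be the standard deviation of $\hat H_t(A_c,B_c)$. The perturbation in Lemma 5 moves each of $u$ and $v$ by at most $\sqrt t\,|Z_2|+\sqrt{1-t}\,|Z_1|\le|Z|$. For a regular class, Lemma 6(3) and (8) bound the resulting change in $H_t$ by

$$\frac{6\sqrt r\,\Gamma^2(1+|Z|/w)^3}{1+(t-p_c)^2/\eta^2}.$$

By (5) and (7), the numerator has $L^2$ norm $\lesssim K^{0.01}$. Integration gives a common bound $V$ with

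$$\int_0^1\sigma_c(t)\,dt\le V\lesssim K^{0.01}\eta.\tag{9}$$

Irregular classes occur only when $m<100L$, in which case $\eta\ge1/L$. They have $\mu_c\le U$, so the perturbed $H_t$ is at most $\Gamma^2$ in modulus, as in the analysis of $J$. Thus $\sigma_c(t)\lesssim K^{0.002}$, and (9) holds for them too.

*Uniformity in $t$.* Let $W(t)=\sum_c\int_0^t\{\hat H_y(A_c,B_c)-H_y(a_c,b_c)\}\,dy$. Independence, Minkowski's inequality and (9) give $\mathbb EW(t)^2\le KV^2$.

Partition $[0,1]$ into $\lceil\sqrt K\rceil$ intervals, on each of which $\int\sum_c\sigma_c\le\sqrt K\,V$. By Minkowski's inequality, the oscillation of $W$ on one interval has $L^2$ norm at most $\sqrt K\,V$. Summing over the intervals yields

$$\mathbb E\sup_tW(t)^2\le4\lceil\sqrt K\rceil KV^2\lesssim K^{1.52}\eta^2.$$

Since $k^2\ge K^{1.8}$, Markov's inequality gives $P\{\sup|W|>k\eta\}\lesssim K^{-0.28}$. Outside this event $|\hat T-\bar T|\le\eta$. $\square$

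#### (a) Distribution-free validity

Put $E=14\eta$ and $y_*=1-\alpha+3E$. Start with any sorted list of at most $K^3$ thresholds that is independent of the third batch. At its median $\lambda$, proceed as follows.

- If $|\hat T(\lambda)-y_*|\le2E$, return $\lambda$.
- If $\hat T(\lambda)>y_*+2E$, continue with the entries below $\lambda$.
- If $\hat T(\lambda)<y_*-2E$, continue with the entries above $\lambda$.

Return $+\infty$ if the list becomes empty.

Compare this with the ideal bisection that follows the sign of $T(\lambda)-y_*$. The ideal path has $O(L)$ points and does not depend on the third batch. For admissible frequencies, Lemma 7 makes every estimate on this path accurate to $E$ with high probability.

On that event the actual search follows the ideal path until it stops. Any finite output satisfies

$$1-\alpha\le T(\hat\lambda)\le1-\alpha+6E,\tag{10}$$

and no entry with $|T(\lambda)-y_*|\le E$ is ever discarded. For inadmissible frequencies, the screen returns $+\infty$ with high probability. This proves (a), without using continuity.

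#### (b) Sufficiency for calibration

Fix a law in $\mathcal M$. It remains to build a list that, with high probability, has an entry with $|T(\lambda)-y_*|\le E$. The search then cannot exhaust the list, and (10) proves (b) once $C$ is large enough that $6E\le C\rho_N$.

By continuity, choose $\lambda_1<\lambda_2$ with $T(\lambda_1)=y_*-E$ and $T(\lambda_2)=y_*+E<1$. Let $I$ be a set of $k$ weakest classes at $\lambda_1$. Then

$$\sum_{c\in I}\{F_c(\lambda_2)-F_c(\lambda_1)\}\ge2kE.\tag{11}$$

*Case $\eta\ge K^{-1/2}$.* List the first score of each class that appears in the second batch. By (11) and independence across classes, the list misses $(\lambda_1,\lambda_2]$ with probability at most $\exp\{-2kE(1-e^{-m})\}$. This tends to zero, since $kE\ge K^{0.4}$ and (5) gives $m\ge w^2\ge K^{-0.001}$ for large $K$.

*Case $\eta<K^{-1/2}$.* By (6), we have $m\ge100L$ and $\Delta\le2L\eta$. Also $\ell:=\lceil L/\eta\rceil\le m/2$, so every class has at least $\ell$ scores in the second batch with high probability.

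Put $\lambda_0=\tilde\lambda(1-\alpha-\Delta)$. By (4), with high probability $1-\alpha-2\Delta\le T(\lambda_0)\le1-\alpha$, and hence $\lambda_0<\lambda_1$. Among the first $\ell$ second-batch scores of each class, list the $K^2$ smallest that exceed $\lambda_0$, or all of them if there are fewer.

By (11), some $c\in I$ puts mass at least $2E$ on $(\lambda_1,\lambda_2]$. With high probability, one of its $\ell$ scores falls there. For the same class,

$$F_c(\lambda_1)-F_c(\lambda_0)\le\sum_{c'\in I}\{F_{c'}(\lambda_1)-F_{c'}(\lambda_0)\}\le k\{T(\lambda_1)-T(\lambda_0)\}\lesssim KL\eta.$$

The expected number of its $\ell$ scores in $(\lambda_0,\lambda_1]$ is therefore $O(KL^2)$. By Markov's inequality, this number is below $K^2$ with high probability. The list then meets $(\lambda_1,\lambda_2]$, which proves (b).

#### (c) Label complexity

Part (b), with $\delta=1/4$, shows that a stream audit succeeds whenever $C\rho_N\le\varepsilon$. Proposition 1 shows that a successful query audit needs $\rho_N<\varepsilon/c_\alpha\le1$. Solving these two inequalities for $N$ gives the stated bounds. $\square$
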